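# The Limits of Uncertainty-Guided Design in Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional uncertainty is one of many scores that choose the next experiment from the predictions that the surviving models make at each design. We determine how efficient any such score can be. The task is to identify the unique best of $K+1$ models under the SPO loss, with bounded labels, an unknown suboptimality gap, and error probability $\delta\to0$. The benchmark is the label count of the variance-optimal design for the instance. A score may be any function of a design's mass and of the multiset of surviving predictions there, but it may not use that design's own sampling history. If the score treats all survivors alike, as directional uncertainty does, the best worst-case overhead is $\Theta(\sqrt K)$, already for binary decisions. If it may also single out the prediction of a consistent estimate of the best model, the answer depends on the feasible region. It is $\Theta(\sqrt{\log K})$ for binary decisions, but $\Theta(\sqrt K)$ over all polytopes, even under a constant directional margin. One closed-form score attains both rates. The lower bounds allow every valid elimination rule.

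## 1 Introduction

In predict-then-optimize problems, a model is judged by the cost of the decisions it induces [2]. When labels are expensive, that cost should also guide which labels are collected. Wan, Liu, Grigas and Shen [1] propose a simple way to do this. They maintain a confidence set of models, score each design by the diameter of the normalized predictions there, and sample in proportion to the score. Under a suboptimality gap, they show that this can remove all suboptimal models sooner than a decision-blind design.

Their comparison raises the question of how much more a better score could gain. One could call the optimization oracle, replace the diameter by a variance or an entropy, or change the score from round to round. We treat all these choices at once. We compare each procedure with the best allocation of labels for the instance, and call the ratio of label counts, as the error probability tends to zero, its *overhead*.

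The answer turns on two things. The first is whether the score knows which prediction belongs to the *leader*, the current estimate of the best model. The second is the ratio $\Lambda$ of the largest to the smallest distance between distinct vertices of the feasible region. For $K$ suboptimal models and the score-based procedures of Definition 1, our contributions are as follows.

- Every score that ignores the leader has worst-case overhead $\Omega(\sqrt K)$, even for binary decisions. This covers directional uncertainty. A mass-weighted diameter of the decisions attains $O(\sqrt K)$.
- The root-sum-square distance from the leader's decision has overhead $O(\sqrt{\min\{K,\log(K\Lambda)\}})$. This is $O(\sqrt{\log(Kd)})$ for every 0/1 polytope in $\mathbb R^d$, including those of classification and assignment.
- For binary decisions, every score with a consistent leader has worst-case overhead $\Omega(\sqrt{\log K})$.
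- Over general polytopes, every score with a consistent leader has worst-case overhead $\Omega(\sqrt K)$. The benefit of the leader therefore depends on the geometry of the downstream problem.

### 1.1 Score-based Sequential Design

We use the model of [1]. The pool $\mathcal X$ has $m$ designs with known masses $\mu(x)>0$. An experiment at $x$ returns an independent cost vector $c$ with $\|c\|\le\rho$. The feasible region $\mathcal S$ is a polytope, and a hypothesis $h$ in the finite class $\mathcal H$ chooses the vertex $w_h(x)=w^*(h(x))$. Up to a term that does not depend on $h$, its SPO risk is
$$R(h)=\sum_x\mu(x)\,\mathbb E[c\mid x]^\top w_h(x).$$
We assume a unique minimizer $h^*$. The other $K=|\mathcal H|-1$ hypotheses are called *rivals*, and their gaps are $\alpha_h=R(h)-R(h^*)$. By *binary decisions* we mean $\mathcal S=[0,1]$.

After $t$ labels, a procedure holds a confidence set $H_t\subseteq H_{t-1}$, where $H_{-1}=\mathcal H$, and a leader $h_t\in H_t$. It draws the next design from a distribution $\pi_t$. We write $n_t(x)$ for the number of labels collected at $x$. The procedure is *$\delta$-correct* if, for every label distribution with a unique minimizer, it ever removes that minimizer with probability at most $\delta$. In particular, it is not told the gap and does not assume that $\mathcal H$ is well specified.

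Let $\tau$ be the first $t$ with $H_t=\{h^*\}$ or $h^*\notin H_t$. Except on an event of probability at most $\delta$, this is the time at which all rivals have been removed, which is the subject of [1, Theorem 2].

**Definition 1 (Score-based procedure)** *A procedure is score-based if, in every round, $\pi_t(x)=\pi_t(x')$ whenever $x$ and $x'$ have the same mass, the same multiset of predictions $\{h(\cdot):h\in H_t\}$, and the same leader prediction $h_t(\cdot)$. It is leader-blind if the first two conditions already imply $\pi_t(x)=\pi_t(x')$.*

The function that turns these inputs into probabilities may depend on $\mathcal S$, on $\mathcal H$ and on the whole history. The elimination rule is unrestricted. The definition does exclude using a design's own labels or label count, and giving individual weights to survivors other than the leader.

Let $W$ be the number of rounds $t<\tau$ with $h_t\ne h^*$. The leader is *consistent* if $\mathbb E W=o(\log(1/\delta))$ on every instance.

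To define the benchmark, put
$$a_x(h,g)=\rho^2\mu(x)^2\|w_h(x)-w_g(x)\|^2,\qquad V_n(h,g)=\sum_x\frac{a_x(h,g)}{n(x)},\tag{1}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. We omit the argument $g$ when $g=h^*$. The quantity $V_n(h)$ is the variance proxy of the estimated gap of $h$ under the allocation $n$. Let
$$T^*=\min\Big\{\sum_x\nu(x):\ \nu\ge0,\ \ V_\nu(h)\le\alpha_h^2/2\ \text{ for every rival }h\Big\}.\tag{2}$$
The *overhead* of a procedure on an instance is
$$\limsup_{\delta\to0}\frac{\mathbb E\tau}{T^*\log(1/\delta)}.$$
An unrestricted procedure achieves overhead at most one on every instance (Proposition 1).

### 1.2 Related Work

The three metrics compared in the extended version of [1] are leader-blind. So are the acquisition rules of disagreement-based learning [4], IWAL [5], and query by committee with equally weighted survivors [6]. The margin criterion of [7] is a score of the leader's prediction.

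The closest lower bound is due to Katz-Samuels, Zhang, Jain and Jamieson [8]. They give a classification instance on which uniform sampling from the disagreement region loses about $\sqrt m$ against an optimized design. Our Theorem 2 extends this kind of separation to every leader-blind score. Theorems 3 and 4 need different constructions, because a score that sees the leader can avoid polynomial loss in classification.

The program (2) is the standard complexity measure of pure exploration [9, 10, 11]. The design-based elimination methods of [8, 10] solve an optimization problem over the whole pool in each phase, and their guarantees carry a factor logarithmic in the inverse gap. Methods that allocate labels using estimated gaps are asymptotically optimal [11, 12]. Our subject is what can be achieved when designs are scored one at a time.

Our score follows the square-root principle of Neyman allocation [13] and of Dunnett's comparisons with a control [14]. The construction for Theorem 3 borrows the projective property of the beta process [15].

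## 2 Algorithm and Performance Guarantees

A design is valuable when it helps to compare many rivals with the best model at once. The spread of the predictions does not reveal this.

**Example 1** *Let $\mathcal S=[0,1]$ and $b=\lfloor\sqrt K\rfloor$. There are $b$ shared designs and $K$ private designs $x_1,\dots,x_K$, all of equal mass. At a shared design, $h^*$ predicts $-\epsilon$ and every rival predicts $+\epsilon$. At $x_i$, the $i$th rival predicts $-\epsilon$ and all other hypotheses predict $+\epsilon$. Labels are $\pm1$ with mean $h^*(x)$.*

*A shared label serves all $K$ comparisons, while a private label serves one. A good allocation therefore samples each shared design about $\sqrt K$ times as often as each private one. Yet the multiset of predictions is the same at every design.*

### 2.1 Algorithm: Leader-Anchored Sequential Design

Algorithm 1 measures disagreement from the leader and sums it over the survivors. In Example 1, with the correct leader, this gives the desired ratio $\sqrt K$.

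**Algorithm 1** Leader-Anchored Sequential Design

For $t=0,1,2,\dots$:

1. Let $\hat c_t(x)$ be the average label at $x$, or $0$ if there is none. Set $\hat R_t(h)=\sum_x\mu(x)\hat c_t(x)^\top w_h(x)$ and choose $h_t\in\arg\min_{h\in H_{t-1}}\hat R_t(h)$.
2. With $\beta_t=\log(2K(t+1)^{m+2}/\delta)$, set
$$H_t=\Big\{h\in H_{t-1}:\hat R_t(h)-\hat R_t(h_t)\le\sqrt{2\beta_tV_{n_t}(h,h_t)}\Big\}.$$
3. Compute the scores
$$p_t(x)=\Big(\sum_{h\in H_t}a_x(h,h_t)\Big)^{1/2}.\tag{3}$$
If they all vanish, return $h_t$. Otherwise set $q_t=p_t/\sum_xp_t(x)$.
4. With $\xi_t=(t+1)^{-1/2}$, draw a design from $\pi_t=(1-\xi_t)q_t+\xi_t/m$ and observe its label.

**Theorem 1 (Stopping time bound)** *Algorithm 1 is score-based and $\delta$-correct. Let $\ell=\min\{K,\,1+\log_2(\Lambda\sqrt K)\}$. There is a constant $C$, depending on the instance but not on $\delta$, such that $\mathbb EW\le C$ and*
$$\mathbb E\tau\le6\sqrt\ell\;T^*\log(1/\delta)+C.$$
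*If (3) is replaced by the diameter $p_t(x)=\max_{h,g\in H_t}a_x(h,g)^{1/2}$, the algorithm is leader-blind and $\delta$-correct, and $\mathbb E\tau\le14\sqrt K\,T^*\log(1/\delta)+C$.*

The overhead bounds do not depend on the gaps or on the pool size. The additive constant can be large, so this is a guarantee for the high-confidence regime. For comparison, we record a version of the plug-in result of [11].

**Proposition 1 (The benchmark is attainable)** *In step 3, let $q_t$ instead be a normalized solution of (2), with $h_t$ in place of $h^*$ and with the estimated gaps. Use the uniform distribution if some estimated gap is nonpositive. The resulting procedure is $\delta$-correct and has overhead at most one.*

Theorem 1 needs no margin condition. Under the margin condition of [1], the score can also be computed from directions alone. Let $\nu_{\mathcal S}(c)$ denote the distance from $c$ to the cost vectors with more than one optimal solution [3].

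**Assumption 1 (Directional Margin Condition [1])** *For some $\eta>0$, every prediction is nonzero and satisfies $\nu_{\mathcal S}(h(x))\ge\eta\|h(x)\|$.*

**Corollary 1 (Directional version)** *Suppose that Assumption 1 holds with known $\eta$, and let $\Delta(\mathcal S)$ be the diameter of $\mathcal S$. In (1), replace $\|w_h(x)-w_g(x)\|$ by*
$$\Delta(\mathcal S)\cdot\mathbb I\Big\{\Big\|\tfrac{h(x)}{\|h(x)\|}-\tfrac{g(x)}{\|g(x)\|}\Big\|\ge2\eta\Big\}.$$
*Let $T^*_{\rm dir}\ge T^*$ be the resulting value of (2). Algorithm 1 remains $\delta$-correct, and $\mathbb E\tau\le6\sqrt{1+\frac12\log_2K}\;T^*_{\rm dir}\log(1/\delta)+C$.*

### 2.2 Lower Bounds for Every Uncertainty Score

Each instance below has uniform $\mu$, labels of norm $\rho=1$, and $h^*(x)=\mathbb E[c\mid x]$. Assumption 1 holds with $\eta=1$ in Theorems 2 and 3, and with $\eta=1/\sqrt{10}$ in Theorem 4. The instances depend on neither the procedure nor $\delta$. The constant $c_0=1/3000$ has not been optimized.

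**Theorem 2 (Leader-blind scores)** *For every $K\ge1$, there is an instance with binary decisions and $K$ rivals on which every $\delta$-correct leader-blind procedure satisfies*
$$\mathbb E\tau\ge c_0\sqrt K\;T^*\log\frac1{4\delta}.$$

This applies to the algorithm of [1], started from $\mathcal H$, with any slack that makes it $\delta$-correct. On the same instance, Algorithm 1 has overhead $O(\sqrt{\log K})$. The next theorem shows that this order cannot be improved in the worst case.

**Theorem 3 (All scores, binary decisions)** *For every $K\ge1$, there is an instance with binary decisions and $K$ rivals on which every $\delta$-correct score-based procedure satisfies*
$$\mathbb E\tau\ge c_0\sqrt{\log(K+1)}\;T^*\log\frac1{4\delta}-K\,\mathbb EW.$$

The difficulty is that a procedure may keep refuted hypotheses in $H_t$ solely to tell designs apart. We build a pool in which, for *every* possible confidence set containing $h^*$, each useful private design looks like many shared ones. This pool has at least $K!$ designs. The pools in Theorems 2 and 4 have size polynomial in $K$.

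**Theorem 4 (All scores, general feasible regions)** *For every even $K\ge2$, there is an instance with $K$ rivals, whose feasible region is a simplex with $\Lambda\le K^{O(K)}$, on which every $\delta$-correct score-based procedure satisfies*
$$\mathbb E\tau\ge c_0\sqrt K\;T^*\log\frac1{4K\delta}-K^2\,\mathbb EW.$$

In particular, the dependence $\sqrt{\log\Lambda}$ in Theorem 1 cannot be improved by more than a factor $O(\sqrt{\log\log\Lambda})$.

Theorems 1–4 determine the best worst-case overhead over instances with at most $K$ rivals, for $K\ge2$.

| | Leader-blind scores | Scores with a consistent leader |
|---|---|---|
| Binary decisions | $\Theta(\sqrt K)$ | $\Theta(\sqrt{\log K})$ |
| All polytopes | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ |

**Conclusion.** For high-confidence identification of the best model, no leader-blind refinement of directional uncertainty avoids a worst-case loss of order $\sqrt K$. Summing squared disagreements with the leader reduces the loss to order $\sqrt{\log K}$ when the vertex distances are comparable. For binary decisions, no score with a consistent leader does better. Over arbitrary polytopes, the loss of order $\sqrt K$ persists even with a consistent leader. These lower bounds concern Definition 1, and we make no claim about rules that use a design's own sampling history.

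## Appendix A: Proofs of the Upper Bounds

### A.1 Correctness and burn-in

This subsection applies to every choice of $q_t$ in Section 2.1. Before time $\tau$, the set $H_t$ contains $h^*$ and a rival. Their decisions differ somewhere, so the scores do not all vanish.

Draw an infinite sequence of labels for each design in advance. Fix a rival $h$ and a count vector $n$ of total $t$ with $V_n(h)<\infty$. By Hoeffding's inequality, the gap estimated from the first $n(x)$ labels at each $x$ falls below $\alpha_h-\sqrt{2\beta_tV_n(h)}$ with probability at most $e^{-\beta_t}$. Removing $h^*$ requires one of these events. There are at most $(t+1)^m$ count vectors of total $t$, so the error probability is at most
$$\sum_{t\ge0}K(t+1)^me^{-\beta_t}=\frac{\pi^2\delta}{12}<\delta.$$

For the analysis, continue with uniform sampling after the algorithm stops. Put $\bar n_t=\sum_{u<t}\pi_u$, so that $\bar n_t(x)\ge\sum_{u<t}\xi_u/m\ge\sqrt t/m$. Fix $\zeta\in(0,1/2)$. Let $t_1$ be the least integer at least $\max\{m^2,\zeta^{-2}\}$ such that, for all $t\ge t_1$, all designs $x$ and all rivals $h$,
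$$n_t(x)\ge(1-\zeta)\bar n_t(x),\qquad|\hat R_t(h)-\hat R_t(h^*)-\alpha_h|\le\zeta\alpha_h.\tag{4}$$

**Lemma 1** *$\mathbb Et_1$ is bounded independently of $\delta$. For $t_1\le t<\tau$ we have $h_t=h^*$, and the vector $y_t=\sum_{u=t_1}^tq_u$ satisfies*
$$V_{y_t}(h)\ge\frac{(1-\zeta)^4\alpha_h^2}{2\beta_t}\quad\text{for every rival }h\in H_t.\tag{5}$$

*Proof.* The process $\exp\{(1-e^{-\zeta})\bar n_t(x)-\zeta n_t(x)\}$ is a supermartingale. Since $1-e^{-\zeta}\ge\zeta-\zeta^2/2$, Markov's inequality shows that the first part of (4) fails at time $t$ with probability at most $m\exp(-\zeta^2\sqrt t/(2m))$.

When the first part holds, every $n_t(x)$ lies in $[\sqrt t/(2m),t]$. Apply Hoeffding's inequality to the average of $c^\top(w_h(x)-w_{h^*}(x))$, with a union bound over $x$, $h$ and the value of $n_t(x)$. The probability that the first part holds and the second fails is at most $C_1te^{-C_2\sqrt t}$, where $C_1,C_2>0$ do not depend on $\delta$. Both failure bounds remain summable after multiplication by $t+1$. This bounds $\mathbb Et_1$.

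Now let $t_1\le t<\tau$. By (4), $h^*$ is the strict minimizer of $\hat R_t$, so $h_t=h^*$. A surviving rival therefore satisfies $(1-\zeta)\alpha_h\le\sqrt{2\beta_tV_{n_t}(h)}$. Moreover,
$$\bar n_t(x)\ge(1-\zeta)\sum_{u=t_1}^{t-1}q_u(x)+\frac{\sqrt t}m\ge(1-\zeta)y_t(x),$$
because $\sqrt t/m\ge1\ge q_t(x)$. Hence $n_t\ge(1-\zeta)^2y_t$, and (5) follows. ∎

### A.2 A deterministic bound

**Lemma 2** *Consider $N$ consecutive rounds before $\tau$ in which $h_t=h^*$. Let $y_t$ be the sum of the vectors $q_u$ over these rounds, up to and including $t$. Let $\nu\ge0$ have total $B$, with $V_\nu(h)<\infty$ for all rivals. Suppose that $V_{y_t}(h)\ge2V_\nu(h)$ in each of these rounds for each rival $h\in H_t$. Then $N\le\sqrt{8\ell}\,B$ for the score (3), and $N\le6.6\sqrt K\,B$ for the diameter score.*

*Proof.* Designs with $\nu(x)=0$ have score zero and can be ignored. Give round $t$ an interval of length $1/\sum_xp_t(x)$, and lay these intervals end to end on $(0,\Theta]$. For $\theta$ in the interval of round $t$, define
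$$s_x(\theta)=p_t(x),\qquad H(\theta)=H_t\setminus\{h^*\},\qquad Y_x(\theta)=\int_0^\theta s_x.$$
Then $Y(\theta)\le y_t$ on that interval, and $\sum_xY_x(\Theta)=N$. Each $s_x$ is nonincreasing, so $Y_x(\theta)\ge\theta s_x(\theta)$.

Let $U(\theta)=\{x:Y_x(\theta)<\nu(x),\ s_x(\theta)>0\}$. For $h\in H(\theta)$ we have $V_{Y(\theta)}(h)\ge2V_\nu(h)$, and the designs outside $U(\theta)$ contribute at most $V_\nu(h)$ to the left side. Therefore
$$\theta\,V_\nu(h)\le\sum_{x\in U(\theta)}\frac{a_x(h)}{s_x(\theta)}.\tag{6}$$
Since $s_x$ is the derivative of $Y_x$, we also have
$$\int_0^\Theta\sum_{x\in U(\theta)}s_x(\theta)\,d\theta=\sum_x\min\{Y_x(\Theta),\nu(x)\}\le B.\tag{7}$$

*The score (3).* Here $s_x(\theta)^2=\sum_{h\in H(\theta)}a_x(h)$. Sum (6) over $H(\theta)$, integrate, and apply (7) to get
$$\sum_x\frac1{\nu(x)}\int_0^\Theta\theta\,s_x(\theta)^2\,d\theta\le B.\tag{8}$$
The function $s_x$ takes at most $K$ positive values, and their ratios are at most $\Lambda\sqrt K$. Its support thus splits into at most $\ell$ intervals, on each of which it varies by a factor of at most two. On such an interval $I$,
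$$\Big(\int_Is_x\Big)^2\le4|I|^2\min_Is_x^2\le8\int_I\theta\,s_x(\theta)^2\,d\theta,$$
because $\int_I\theta\,d\theta\ge|I|^2/2$. Cauchy–Schwarz over the intervals gives $Y_x(\Theta)^2\le8\ell\int_0^\Theta\theta s_x^2\,d\theta$. Cauchy–Schwarz over the designs, together with (8), now gives
$$N^2\le B\sum_x\frac{Y_x(\Theta)^2}{\nu(x)}\le8\ell B^2.$$

*The diameter score.* Here $a_x(h)\le s_x(\theta)^2$ for $h\in H(\theta)$. So (6) and (7) give
$$\int_0^\Theta\theta\max_{h\in H(\theta)}V_\nu(h)\,d\theta\le B.$$
For $j\in\mathbb Z$, let $C_j$ be the set of rivals whose last time in $H(\theta)$ lies in $(2^{j-1},2^j]$. Let $M_j=\max_{h\in C_j}V_\nu(h)$, with $M_j=0$ if $C_j$ is empty. Integrating over the intervals $(2^{j-2},2^{j-1}]$ yields $\frac3{32}\sum_j4^jM_j\le B$.

By the triangle inequality, $s_x(\theta)\le2\max_{h\in H(\theta)}a_x(h)^{1/2}$. Two applications of Cauchy–Schwarz then give
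$$N\le2\sum_j2^j\sum_x\Big(\sum_{h\in C_j}a_x(h)\Big)^{1/2}\le2\sum_j2^j\sqrt{B|C_j|M_j}\le2\sqrt{32K/3}\,B\le6.6\sqrt K\,B.\qquad∎$$

### A.3 Proofs of Theorem 1, Proposition 1 and Corollary 1

*Proof of Theorem 1.* The claims about Definition 1 follow from the formulas for the scores. Correctness was shown in A.1, and $W\le t_1$ by Lemma 1.

Take $\zeta=0.01$ and let $\nu^*$ solve (2). For any finite $T$ with $t_1\le T\le\tau$, inequality (5) shows that Lemma 2 applies to rounds $t_1,\dots,T-1$ with $\nu=2\beta_T(1-\zeta)^{-4}\nu^*$. For the score (3), this gives
$$T\le t_1+5.9\sqrt\ell\,T^*\beta_T.$$
The same inequality is trivial for $T<t_1$. Since $\beta_T=\log(1/\delta)+O(\log(T+2))$, the right side is at most
$$t_1+5.9\sqrt\ell\,T^*\log(1/\delta)+T/100+C',$$
where $C'$ depends only on the instance. So $\tau$ is almost surely finite. Setting $T=\tau$, rearranging and taking expectations proves the bound. For the diameter score, the same steps apply with $13.8\sqrt K$ in place of $5.9\sqrt\ell$. ∎

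*Proof of Proposition 1.* For $t_1\le t<\tau$, (4) shows that the estimated program has value at most $T^*/(1-\zeta)^2$. Hence, for every rival,
$$V_{q_t}(h)\le\frac{(1+\zeta)^2}{(1-\zeta)^2}\cdot\frac{T^*\alpha_h^2}2.$$
By convexity, the average $y_t/(t-t_1+1)$ satisfies the same bound. Comparing with (5) gives
$$t-t_1+1\le(1+\zeta)^2(1-\zeta)^{-6}\,T^*\beta_t.$$
Conclude as in Theorem 1, absorbing the logarithmic term into $\zeta t$ plus a constant, and let $\zeta\to0$. ∎

*Proof of Corollary 1.* If two normalized predictions induce different decisions, the segment between them contains a cost vector with more than one optimal solution. That vector is at distance at least $\eta$ from each endpoint. The new weights therefore dominate those in (1), so A.1 remains valid. For a fixed $x$, all positive weights are equal. The proof for the score (3) does not use the triangle inequality, and it applies with $\Lambda=1$. ∎

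## Appendix B: Proofs of the Lower Bounds

We may assume that $\mathbb E\tau<\infty$ and that the logarithm in the claimed bound is positive. Write $\mathcal D$ for the label distribution of the instance.

### B.1 The information needed to remove a rival

We use [16, Lemma 1]. Let $\mathcal D$ and $\mathcal D'$ have mutually absolutely continuous label laws at each design. For a bounded stopping time $\sigma$ and an event $E$ determined by time $\sigma$, that lemma states that
$$\sum_x\mathbb E_{\mathcal D}[n_\sigma(x)]\,\mathrm{KL}(\mathcal D_x\|\mathcal D'_x)\ge\mathrm{kl}\big(\mathbb P_{\mathcal D}(E),\mathbb P_{\mathcal D'}(E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

**Lemma 3** *Let $\mathcal G$ be a nonempty set of rivals. For each $h\in\mathcal G$, let $\mathcal D^h$ be a label distribution, mutually absolutely continuous with $\mathcal D$, under which $h$ is the unique minimizer. Let $\sigma$ be the first time that a member of $\mathcal G\cup\{h^*\}$ is removed. For a $\delta$-correct procedure, $\sigma\le\tau$ and*
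$$\sum_{h\in\mathcal G}\sum_x\mathbb E[n_\sigma(x)]\,\mathrm{KL}(\mathcal D_x\|\mathcal D^h_x)\ge\log\frac1{4|\mathcal G|\delta}.$$

*Proof.* The inequality $\sigma\le\tau$ is immediate. Put $u=\log(1/(|\mathcal G|\delta))$, and assume $u>0$, since otherwise there is nothing to prove. The variational formula for relative entropy gives
$$\mathrm{kl}(p,q)\ge up-\log(1-q+qe^u)\ge up-qe^u.$$
Apply the cited lemma at time $\sigma\wedge t$ to the event $\{h\notin H_{\sigma\wedge t}\}$. This event has probability at most $\delta$ under $\mathcal D^h$. Letting $t\to\infty$ shows that the term of $h$ is at least $u\,\mathbb P(h\notin H_\sigma)-1/|\mathcal G|$.

These probabilities sum to at least $1-\delta$. The total is therefore at least $u-\delta u-1\ge u-1/e-1\ge u-\log4$. ∎

For two laws on $\{\pm1\}$ with means $z$ and $z'$, where $|z'|\le1/2$, the chi-square bound gives
$$\mathrm{KL}\le\frac{(z-z')^2}{1-z'^2}\le\frac43(z-z')^2.\tag{9}$$
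We also use the identity $\mathbb E\,n_\sigma(x)=\mathbb E\sum_{t<\sigma}\pi_t(x)$. Each construction has an integer parameter $b\ge1$, and we always take $\epsilon=1/(4(b+1))$.

### B.2 Proof of Theorem 2

Use Example 1. Every gap equals $(b+1)\epsilon/m$. Put $A=4/((b+1)^2\epsilon^2)$. Allocating $bA$ to each shared design and $A$ to each private design is feasible in (2). Hence
$$T^*\le(b^2+K)A\le8/\epsilon^2.$$

Let $h$ be the $i$th rival, and let $\mathcal D^h$ have mean $h(x)$ at every design. Then $h$ is the unique minimizer. The means change by $2\epsilon$ at the shared designs and at $x_i$, and nowhere else.

Let $\sigma_i$ be the stopping time of Lemma 3 for $\mathcal G=\{h\}$. Before $\sigma_i$, each of these $b+1$ designs has exactly one surviving prediction $-\epsilon$, and all other surviving predictions are $+\epsilon$. A leader-blind procedure gives these designs equal probability. Lemma 3 and (9) imply
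$$(b+1)\,\mathbb E\,n_{\sigma_i}(x_i)\cdot\frac{16\epsilon^2}3\ge\log\frac1{4\delta}.$$
Summing over $i$ and using $b+1\le2\sqrt K$, we obtain
$$\mathbb E\tau\ge\frac{3\sqrt K}{32\epsilon^2}\log\frac1{4\delta}\ge\frac{3\sqrt K}{256}\,T^*\log\frac1{4\delta}.\qquad∎$$

### B.3 Proof of Theorem 3

Let $\mathcal S=[0,1]$, let labels be $\pm1$ with mean $\epsilon$, and let $h^*\equiv\epsilon$. A design is specified by the set of rivals *flagged* there. Flagged rivals predict $-\epsilon$ and the others predict $\epsilon$.

*Blocks.* Put $Q=K!$. For a set $G$ of $M$ rivals, define a block $\mathcal B(G)$ as follows. For each nonempty $F\subseteq G$, with $k=|F|$, the number of designs whose flagged set is $F$ is the integer
$$Q\,\frac{(k-1)!\,(M-k)!}{M!}=Q\int_0^1z^k(1-z)^{M-k}\,\frac{dz}z.$$
Let $G'\subseteq G$. Summing the integral over the possible flags outside $G'$ gives the same formula with $|G'|$ in place of $M$. Consequently:

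> **(P)** For every $G'\subseteq G$ and $1\le k\le|G'|$, exactly $Q/k$ designs of $\mathcal B(G)$ flag exactly $k$ members of $G'$.

In particular, each member of $G$ is flagged at $Q$ designs of the block, and each pair is flagged together at $Q/2$.

*The instance.* Let $J=\lfloor\log_2(K+1)\rfloor$ and $b=\lfloor\sqrt J\rfloor$. Partition the rivals into groups $G_1,\dots,G_J$ of sizes $K_j=2^{j-1}$ for $j<J$ and $K_J\ge2^{J-1}$. The pool consists of $b$ shared copies of the block of all rivals, and one private block $P_j=\mathcal B(G_j)$ for each $j$. Every gap equals $(b+1)Q\epsilon/m$.

*The benchmark.* In a block with $M$ rivals, allocate $A'\sqrt{k/M}$ to each design with $k$ flags. By (P), the total is
$$A'Q\sum_{k\le M}(kM)^{-1/2}\le2A'Q.$$
A given member is flagged at $Q/M$ of the designs with $k$ flags. The reciprocal allocations at its flagged designs therefore sum to at most $2Q/A'$.

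Use $A'=bA$ in the shared blocks and $A'=A$ in the private blocks, where $A=8/((b+1)^2\epsilon^2Q)$. Then $V_\nu(h)\le4Q/(m^2A)=\alpha_h^2/2$, and so
$$T^*\le2QA(b^2+J)\le32/\epsilon^2.$$

*Information.* For $h\in G_j$, let $X_h$ be the set of designs in $P_j$ that flag $h$. Define $\mathcal D^h$ by lowering the mean on $X_h$ by $s=\frac32(b+1)\epsilon$. Relative to $h^*$, the risk of $h$ becomes $\frac Qm((b+1)\epsilon-s)<0$. The relative risk of any other rival is at least $\frac Qm((b+1)\epsilon-s/2)>0$. Thus $h$ is the unique minimizer.

Let $\sigma_h$ be the stopping time of Lemma 3 for $\mathcal G=\{h\}$. That lemma and (9) give
$$\mathbb E\sum_{t<\sigma_h}\pi_t(X_h)\ge\Gamma:=\frac{\log(1/(4\delta))}{3(b+1)^2\epsilon^2}.$$
Let $k_t(x)$ be the number of surviving rivals flagged at $x$. Averaging within each group and summing over the groups gives
$$J\Gamma\le\mathbb E\sum_{t<\tau}I_t,\qquad I_t:=\sum_{j=1}^J\frac1{K_j}\sum_{x\in P_j}k_t(x)\pi_t(x).\tag{10}$$

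*Sampling.* Since $k_t(x)\le K_j$ on $P_j$, we always have $I_t\le1$. Suppose now that $h_t=h^*$. By Definition 1, $\pi_t(x)=\varphi(k_t(x))$ for some function $\varphi\ge0$. Let $r=|H_t|-1$. Applying (P) to the shared blocks gives
$$b\sum_{k=1}^r\frac Qk\,\varphi(k)\le1.$$
The group sizes at least double, so $\sum_{j:K_j\ge k}1/K_j\le2/k$. Applying (P) to the private blocks now gives
$$I_t=\sum_j\frac1{K_j}\sum_{k=1}^{|G_j\cap H_t|}Q\varphi(k)\le\sum_{k=1}^r\frac{2Q}k\varphi(k)\le\frac2b.$$
So (10) implies $J\Gamma\le\frac2b\mathbb E\tau+\mathbb EW$. Since $bJ/(b+1)^2\ge\sqrt J/4$, we conclude that
$$\mathbb E\tau\ge\frac{\sqrt J}{768}\,T^*\log\frac1{4\delta}-\frac b2\,\mathbb EW.$$
The theorem follows from $J\ge\frac12\log_2(K+1)$. ∎

### B.4 Proof of Theorem 4

Let $J=K/2$, $b=\lfloor\sqrt J\rfloor$ and $D=bJ$. Split the rivals into pairs $G_j=\{f_j,g_j\}$ for $j=1,\dots,J$. Write $G_{\ge j}$ and $G_{<j}$ for the corresponding unions.

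*The pool.* A design assigns an index in $\{0,1,\dots,J\}$ to each hypothesis. Any index not specified below is $0$, and $h^*$ always has index $0$.

- **Shared designs.** There are $b$ designs at which every $f_i$ has index $i$, and $b$ designs at which every $g_i$ has index $i$.
- **Private designs.** Each $h\in G_j$ has one private design $x_h$. There $h$ has index $j$. If $j<J$, its partner has index $j+1$. For $j<i<J$, the rival $f_i$ has index $i+1$.
- **Decoys.** For each $h\in G_j$ and $g\in G_{<j}$, there are $D$ designs obtained from $x_h$ by exchanging the indices of $h$ and $g$.

The pool has size $m=2b+2J+2DJ(J-1)\ge4$. A rival in $G_j$ has index exactly $j$ at $b$ shared designs and at its own private design. Everywhere else its index is $0$ or at least $j+1$. For $h\in G_j$, the nonzero indices at $x_h$ are $j,j+1,\dots,J$, each appearing once.

*The feasible region.* In $\mathbb R^{J+1}$, with basis $e_0,\dots,e_J$, let $\mathcal S$ be the simplex with vertices
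$$v_0=0,\qquad v_i=m^{-i}(e_0+e_i)\quad(1\le i\le J).$$
Then $\Lambda\le3m^J\le K^{O(K)}$. Index $0$ stands for the prediction $\epsilon e_0$, and index $i\ge1$ stands for the prediction $\epsilon(e_0-2e_i)$.

The inner product of a prediction with $e_0+e_k$ is $-\epsilon$ if $k$ is its index, and $+\epsilon$ otherwise. Perturbations of norm less than $\epsilon/\sqrt2$ preserve these signs. So index $i$ selects the vertex $v_i$, and Assumption 1 holds with $\eta=1/\sqrt{10}$.

Labels are $\pm e_0$, with mean $\epsilon e_0$ at every design. For $h\in G_j$, each of the at most $m$ indices above $j$ contributes at most $\epsilon m^{-j-2}$ to the gap. Hence
$$(b+1)\epsilon\,m^{-j-1}\le\alpha_h\le(b+2)\epsilon\,m^{-j-1}.\tag{11}$$

*The benchmark.* Let $A=12/((b+1)^2\epsilon^2)$. Allocate $bA$ to each shared design, $A$ to each private design, and $A/m$ to each decoy. For $h\in G_j$,
$$V_\nu(h)\le2m^{-2j-2}\Big(\frac1A+\frac1A+m\cdot m^{-2}\cdot\frac mA\Big)=\frac{6m^{-2j-2}}A\le\frac{\alpha_h^2}2.$$
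Therefore $T^*\le A(2b^2+2J+1)\le48/\epsilon^2$.

*Information.* Define $\mathcal D^h$ by lowering the mean of the $e_0$ coordinate at $x_h$ by $s=2(b+1)\epsilon$. For $h\in G_j$, this lowers its gap by $sm^{-j-1}$, which makes the gap negative by (11). The gap of any other rival in $G_i$ falls by at most $sm^{-i-2}$ and stays positive. So $h$ is the unique minimizer.

Let $\sigma_j$ be the stopping time of Lemma 3 for $\mathcal G=G_{\ge j}$. That lemma and (9) give
$$\mathbb E\sum_{t<\sigma_j}\ \sum_{h\in G_{\ge j}}\pi_t(x_h)\ge\Gamma:=\frac{3\log(1/(4K\delta))}{16(b+1)^2\epsilon^2}.\tag{12}$$

*Sampling.* Fix a round $t<\sigma_j$ with $h_t=h^*$. All members of $G_{\ge j}$ survive. For each $h\in G_i$ with $i\ge j$, one of two cases applies.

1. *Some $g\in G_{<i}$ survives.* Exchanging the predictions of $h$ and $g$ preserves the multiset of surviving predictions. So $x_h$ has the same probability as each of its $D$ decoys for $g$. Different rivals $h$ have disjoint sets of decoys, so all private designs in this case have total probability at most $1/D$.
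2. *No member of $G_{<i}$ survives.* Then $i=j$ and $H_t=\{h^*\}\cup G_{\ge j}$. The two private designs of $G_j$ and all $2b$ shared designs show the same surviving indices, namely $j,\dots,J$ once each and zeros otherwise. The two private designs therefore have total probability at most $1/b$.

Let $N_j$ be the number of rounds $t<\tau$ with $H_t=\{h^*\}\cup G_{\ge j}$. A round with the wrong leader contributes at most one to (12). Thus
$$\Gamma\le\frac{\mathbb E\tau}D+\frac{\mathbb EN_j}b+\mathbb EW.$$
Sum over $j$, using $\sum_jN_j\le\tau$ and $D=bJ$, to obtain $J\Gamma\le\frac2b\mathbb E\tau+J\,\mathbb EW$. Since $bJ/(b+1)^2\ge\sqrt J/4$,
$$\mathbb E\tau\ge\frac{\sqrt J}{2048}\,T^*\log\frac1{4K\delta}-\frac{bJ}2\,\mathbb EW.$$
Substituting $J=K/2$ proves the theorem. ∎
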